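# GIBBS SAMPLING WITHOUT IRREDUCIBILITY FOR CONDITIONAL DISTRIBUTIONS IN LOG-LINEAR AND LOGISTIC MODELS

Claude

*Autonomous unpublished manuscript*

This paper determines the large sample behavior of the Gibbs sampler for conditional distributions of sufficient statistics in Poisson and logistic regression, without assuming irreducibility. The design is fixed and rational, and the sample size $n$ is conditioned on. Under a lattice condition, which is necessary and can always be met by reparameterizing, a chain started at data whose fitted proportions are bounded away from zero comes exponentially close to the whole conditional distribution, at a geometric rate not depending on $n$. Its total variation distance from that distribution is given asymptotically by Pearson's statistic for a repeatedly refitted table. From the same starting values, the saddlepoint version of the chain attains error $O(1/n)$ after $O(\log n)$ sweeps and retains it for an exponentially long time. From arbitrary starting values, the exact chain converges within its communicating class in polynomial time, but the degree can be arbitrarily large even for irreducible chains.

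*Key words and phrases.* Conditional inference, cutoff, lattice bases, Markov chain Monte Carlo, saddlepoint approximations.

## 1. Introduction

This paper asks what the Gibbs sampler for conditional inference on count data does when it is reducible. The models considered have independent Poisson responses with

$$\mathrm E\,Y_j=\mu_j\exp(z_j\beta),\qquad j=1,\dots,m. \tag{1}$$

The $\mu_j>0$ are known, and the $z_j$ are the rows of a rational matrix $Z$ of full column rank $d$. The hypothesis to be tested is $\beta_1=\dots=\beta_a=0$. Let $U$ consist of the last $d-a$ columns of $Z$, and assume that their span contains the constant vector. Given the last $d-a$ components of $T=Z^{\mathsf T}Y$, the table $Y$ has null distribution

$$\pi(y)\propto w(y)=\prod_j \mu_j^{y_j}/y_j! \tag{2}$$

on a *fiber*, the set of nonnegative integer tables with a given value of $U^{\mathsf T}y$. These tables have a common total $n$. Logistic regression is included by using two cells for each covariate pattern, and putting the indicators of the patterns in the span of $U$.

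Kolassa and Tanner (1994) explore this distribution by redrawing $T_1,\dots,T_a$ in turn, using saddlepoint approximations to the conditional distributions. Kolassa (1999) studies the convergence and accuracy of such chains, and confines attention to irreducible ones. Irreducibility is also the central concern of the algebraic literature. Diaconis and Sturmfels (1998) obtain it from Markov bases, and Hara, Aoki and Takemura (2011) from random combinations of a lattice basis. Diaconis, Eisenbud and Sturmfels (1998) and Kahle, Rauh and Sullivant (2014) determine which tables are connected by smaller sets of moves. Connectivity gives no rate of convergence. Stanley and Windisch (2018) bound the rate for heat-bath chains with a uniform target and an augmenting Markov basis.

We show that convergence from the observed data does not require irreducibility. Assume the lattice condition (9) below, and suppose that the fitted proportions are bounded away from zero. Fit the model without the first covariate, treat the fitted table as data and fit the model without the second, and continue cyclically. Let $\chi_k^2$ be Pearson's statistic comparing the result of $k$ cycles with the null fit. Theorem 3.6 shows that, as $n$ and $k$ increase, the total variation distance from $\pi$ after $k$ sweeps of the exact sampler is

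$$2\Phi(\chi_k/2)-1+o(1). \tag{3}$$

Thus the necessary burn-in can be computed without simulation. Theorem 3.12 justifies the saddlepoint chain under the same assumptions. The uniform error bounds used by Kolassa (1999) require bounded standardized third moments, which Poisson and binomial families lack. Theorems 3.8 and 3.9 treat arbitrary starting values. The design is fixed throughout, and the constants are not explicit.

Roberts and Sahu (1997) find the rate of the Gibbs sampler for normal targets, and Ascolani and Zanella (2024) transfer mixing bounds from a normal limit when the start is warm. Those arguments do not suffice here. Data generated under a fixed alternative have exponentially small null probability, as do the sets on which the chain sticks, and one must decide whether the chain travels from the former to the latter. The refitting map can have fixed points on the boundary, and the decrease of the deviance does not exclude convergence to them. The same obstacle arises in the global attractor conjecture for chemical reaction networks. We overcome it with an invariant region of the kind introduced for that problem by Craciun (2026), using the polyhedral barrier of OpenAI (2026). The barrier is not new, but a proof of the version needed is included.

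Section 2 reviews the methods used. Section 3 treats reducibility, convergence and accuracy.

## 2. Markov chain and approximation background

This section fixes terminology, describes the sampler, and approximates its steps. Positive constants $C$ and $c$ may change from line to line. They depend only on $Z$, $\mu$ and any compact set under discussion.

### 2.1. Markov chain terminology

The distance $\|\cdot\|_{\rm TV}$ between two distributions is the largest difference between the probabilities that they assign to an event.

**Definition 2.1.** A set is $\alpha$-small for a kernel $Q$ if there is a probability measure $\nu_0$ such that $Q(y,\cdot)\ge\alpha\nu_0$ for all $y$ in the set.

The following form of Harris's theorem is given by Rosenthal (1995) and Hairer and Mattingly (2011).

**Lemma 2.2.** *Let $Q$ be a kernel on a finite set. Suppose that $G\ge1$ satisfies $QG\le\theta_0G+b$ with $\theta_0<1$, and that $\{G\le\Gamma\}$ is $\alpha$-small for some $\alpha>0$ and $\Gamma>2b/(1-\theta_0)$. Then $Q$ has a unique invariant distribution $\nu$, and*

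$$\|Q^k(y,\cdot)-\nu\|_{\rm TV}\le CG(y)\theta^k,$$

*where $C$ and $\theta<1$ depend only on $\theta_0$, $b$, $\Gamma$ and $\alpha$.*

### 2.2. Gibbs sampling and refitting

Let $V=\ker U^{\mathsf T}$. For $u\le a$, let $V_u$ consist of those $v$ for which all components of $Z^{\mathsf T}v$ except component $u$ vanish. These subspaces sum to $V$. Write $\Lambda$ and $\Lambda_u$ for the integer points of $V$ and $V_u$.

It is convenient to run the sampler on tables. Step $u$, with kernel $P_u$, replaces $y$ by a draw from (2) restricted to $y+\Lambda_u$. A *sweep* has kernel $P=P_1\cdots P_a$. Step $u$ depends on $y$ only through $Z^{\mathsf T}y$. It redraws $T_u$ given the other components of $T$, and then draws the table from its conditional distribution given $T$. Hence the sufficient statistics follow the Gibbs sampler of Kolassa (1999), and after $k\ge1$ sweeps their distance from their target is $\|P^k(y,\cdot)-\pi\|_{\rm TV}$. When $d=m$ the $V_u$ are lines, and the chain is a heat-bath walk with moves taken in fixed order.

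Any step may leave the table unchanged. The communicating classes are therefore the components of the graph joining tables that differ by an element of some $\Lambda_u$.

Let $\Delta$ be the probability simplex in $\mathbb R^m$, let $\Delta^\circ$ be its set of positive points, and put

$$H(x)=\sum_jx_j\log(x_j/\mu_j). \tag{4}$$

For a subspace $W\subset V$, let $M_W(x)$ minimize $H$ over $\Delta\cap(x+W)$. Since $H$ has infinite slope at the boundary, $M_W(x)$ is positive in every cell in which some point of $\Delta\cap(x+W)$ is positive. On $\Delta^\circ$ the map $M_W$ is analytic, by the implicit function theorem.

These maps are maximum likelihood fits. The choice $W=\ker Z^{\mathsf T}$ gives the *fitted proportions* under the full model. The map $M_u=M_{V_u}$ fits the model without covariate $u$, and $\hat x=M_V(x)$ is the *null fit*. One cycle of refitting is $M=M_a\circ\dots\circ M_1$.

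Write $|\cdot|$ for the Euclidean norm and $\|v\|_x^2=\sum_jv_j^2/x_j$. Let $\Pi_u$ project $V$ orthogonally onto $V_u$ in the norm $\|\cdot\|_{\hat x}$. At $\hat x$, the derivative of $M_u$ along $V$ is $I-\Pi_u$, and so that of $M$ is

$$B=(I-\Pi_a)\cdots(I-\Pi_1). \tag{5}$$

A vector whose norm is preserved by $B$ is orthogonal to every $V_u$, and hence is zero. Thus $\|B\|_{\hat x}<1$. The spectral radius $\rho$ of $B$ is the rate of the Gibbs sampler for the normal approximation to $\pi$.

### 2.3. Conditional distribution approximations

The first approximation concerns tables.

**Lemma 2.3.** *Let $W\subset V$ be a rational subspace of dimension $q$, and let $y$ be a table with total $n\ge2$. Let $p$ be the distribution proportional to $w$ on the tables in $y+W$. Put $x^*=M_W(y/n)$ and $\xi=(y'-nx^*)/\sqrt n$. Constants may depend on $W$.*

(a) *Every nonnegative point of $y+W$ is within distance $C$ of a table in $y+W$.*

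(b) *$p(y')\le n^Ce^{-|\xi|^2/2}$.*

(c) *Uniformly for $x^*$ in a compact subset of $\Delta^\circ$, one has $p(y')\le Cn^{-q/2}e^{-c|\xi|^2}$, and*

$$p(y')=(1+o(1))\,\kappa_Wn^{-q/2}\varphi_W(\xi)$$

*for bounded $\xi$. Here $\varphi_W$ is the standard normal density on $W$ and $\kappa_W$ is the covolume of $W\cap\mathbb Z^m$, both relative to $\|\cdot\|_{x^*}$.*

**Proof.** For (a), call the point $z$. The intersection of $W$ with an orthant containing $z-y$ is a rational cone. Hence $z-y=\sum_i\alpha_ig_i$, where $\alpha_i\ge0$ and the $g_i$ are fixed integer generators of this cone. The point $y+\sum_i\lfloor\alpha_i\rfloor g_i$ lies between $y$ and $z$ in every coordinate, and is within $\sum_i|g_i|$ of $z$.

Next, with $\vartheta(l)=l^le^{-l}/l!$,

$$w(y')=(e/n)^n\,e^{-nH(y'/n)}\prod_j\vartheta(y'_j). \tag{6}$$

Stirling's formula gives $\vartheta(l)\asymp(1+l)^{-1/2}$ and $\vartheta(l)\sim(2\pi l)^{-1/2}$. The Hessian of $H$ is at least the identity, so that $n\{H(y'/n)-H(x^*)\}\ge|\xi|^2/2$. A displacement of $O(1/n)$ changes $nH$ by $O(\log n)$. Comparison with a table within $C$ of $nx^*$ proves (b).

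For (c), choose $\delta$ small. When $|\xi|\le\delta\sqrt n$, the product in (6) is of exact order $n^{-m/2}$, and $n\{H(y'/n)-H(x^*)\}\asymp|\xi|^2$. For bounded $\xi$ the latter quantity is $\|\xi\|_{x^*}^2/2+o(1)$. When $|\xi|>\delta\sqrt n$, the power of $n$ in (b) is absorbed by $e^{|\xi|^2/4}$. The normalizing constant is now a Riemann sum for a normal integral, and both claims follow. □

The second approximation concerns $T_u$. Suppose that, given the other components, its values are spaced one unit apart. Hold those components fixed, and regard $\tau=t_u/n$ as a real variable. Let $x(\tau)$ be the fitted proportions and put $\psi(\tau)=H(x(\tau))$. Then $\psi'(\tau)$ is the estimate $\hat\beta_u$. Let $\tau_0$ minimize $\psi$, put $J(\tau)=Z^{\mathsf T}\mathrm{diag}(x(\tau))Z$, and define

$$\hat w=\mathrm{sgn}(\tau-\tau_0)\sqrt{2\{\psi(\tau)-\psi(\tau_0)\}},\qquad \varrho^2=\frac{\det J(\tau)}{\det J_{-u}(\tau_0)},\qquad \check z=2\varrho\sinh(\hat\beta_u/2).$$

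The subscript $-u$ deletes row and column $u$. The approximation of Skovgaard (1987) and its variant in Jensen (1992) are

$$F(\tau)=\Phi(\sqrt n\,\hat w)+n^{-1/2}\phi(\sqrt n\,\hat w)\,(1/\hat w-1/\check z), \tag{7}$$

$$F(\tau)=\Phi\big(\sqrt n\,\hat w+\log(\check z/\hat w)/(\sqrt n\,\hat w)\big). \tag{8}$$

Either one assigns to $t_u$ the mass $F((t_u+\frac12)/n)-F((t_u-\frac12)/n)$.

## 3. The chain

Two sources of reducibility are identified first. Convergence is then established from the observed data and from arbitrary starting values. The approximating chain is considered last.

### 3.1. Reducibility

The first source is arithmetic, and is removed by the condition

$$\Lambda=\Lambda_1+\dots+\Lambda_a. \tag{9}$$

If the right side has index $\iota>1$ in $\Lambda$, the chain stays in one coset. By Lemma 2.3(c), that coset has probability tending to $1/\iota$ when the null fit stays in a compact subset of $\Delta^\circ$. Hence (9) is necessary for convergence.

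The first $a$ components of $Z^{\mathsf T}\Lambda$ form a lattice $\mathcal L$ of rank $a$, and (9) says that $\mathcal L$ is generated by multiples of the coordinate vectors. Replacing the first $a$ columns of $Z$ by suitable linear combinations of them makes $\mathcal L=\mathbb Z^a$, and changes neither the hypothesis nor $\pi$. Thus (9) can always be arranged.

The second source is geometric.

**Definition 3.1.** A nonempty set $D$ of cells is a *trap* if, for each $u$, every $v\in V_u$ that is nonnegative on $D$ vanishes on $D$. The trap is *feasible at $s$* if some $x\in\Delta$ with $U^{\mathsf T}x=s$ vanishes on $D$.

Once all cells of a trap are empty, they remain so. Traps are analogous to the siphons of Angeli, De Leenheer and Sontag (2007), and their absence to the weakly incoming condition of Diaconis, Lebeau and Michel (2012).

Theorem 3.4 of Kolassa (1999) asserts irreducibility for binary designs with an intercept, when the rows are joined by a path changing one entry at a time and no conditioning statistic is extreme. These hypotheses imply (9), because for each $u$ two rows differ only in column $u$. They do not exclude traps, and the assertion is false as stated.

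**Example 3.2.** Let $a=2$, and append an intercept to the nine rows

$$00000,\ \ 00100,\ \ 00110,\ \ 00111,\ \ 00101,\ \ 10101,\ \ 11101,\ \ 11001,\ \ 11011.$$

Each differs from its predecessor in one entry. Condition on $(T_3,T_4,T_5,T_6)=(2N,2N,N,3N)$, with $N\ge9$. This fiber contains the positive table

$$(N-5,\,1,\,N+4,\,N-8,\,1,\,1,\,1,\,1,\,4).$$

It also contains the table with $y_1=y_3=y_4=N$ and no other counts, for which $T_1=T_2=0$. The equation $T_3=T_4$ reads $y_2+y_5+y_6+y_7=y_9$. If $T_1=0$, then $y_6=\dots=y_9=0$, and so $T_2=0$. If $T_2=0$, then $y_7=y_8=y_9=0$, whence $y_6=0$ and $T_1=0$. The state $(0,0)$ is therefore absorbing for every $N$.

### 3.2. Convergence of the refitted tables

If $D$ is a trap feasible at $s$, the minimizer of $H$ among points with margins $s$ that vanish on $D$ is a fixed point of $M$. We must show that no positive orbit approaches such a point.

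Following OpenAI (2026), we use finitely many affine functions. Whichever is smallest has slope close to the vector of logarithmic sizes of the coordinates, with a tolerance that may depend on the slope itself. Write $[p]_t$ for the point of $[t,1]$ nearest to $p$.

**Lemma 3.3.** *Let $t\in[0,1]$, and let $\varepsilon$ be any positive function of sequences $t\le r_1\le\dots\le r_k\le1$. There exist a finite set $R$ of such sequences containing $(t,\dots,t)$, a number $\gamma>t$, and nonnegative numbers $c_r(h)=O(h^\gamma)$ vanishing for $r=(t,\dots,t)$, with the following property for all small $h>0$. If $S_1\ge\dots\ge S_k\ge0$, and $r\in R$ minimizes*

$$\sum_{i=1}^k(r_i-r_{i-1})S_i-c_r(h),\qquad r_0=t, \tag{10}$$

*then $p_i=\log S_i/\log h$ satisfies $|[p_i]_t-r_i|<\varepsilon(r)$ for every $i$.*

**Proof.** The case $k=0$ is trivial. For each $s\in[t,1]$, apply the result for $k-1$ with lower limit $s$ and tolerance $\varepsilon(s,\cdot)/2$. This gives $R_s$, $\gamma_s$ and $c^s$. Put

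$$e(s)=\tfrac14\min\Big\{\gamma_s-s,\ \min_{r'\in R_s}\varepsilon(s,r')\Big\}.$$

There is a chain $t=s_0<b_1<s_1<\dots<b_L<s_L=1$ with $b_l-s_{l-1}<e(s_{l-1})$ and $s_l-b_l<e(s_l)$. Indeed, such a chain ending at $s$ extends to any $s'>s$ with $s'-s<e(s)+e(s')$. The supremum of the possible endpoints is therefore an endpoint, and cannot be less than one.

Let $R$ consist of the sequences $(s_l,r')$ with $r'\in R_{s_l}$, and set

$$c_{(s_l,r')}(h)=\sum_{i\le l}(s_i-s_{i-1})h^{b_i}+c^{s_l}_{r'}(h).$$

Take $\gamma=b_1$, or $\gamma=\gamma_t$ if $L=0$.

Let $A_l$ be the minimum of (10) subject to $r_1=s_l$. The terms arising from $r'$ have a minimum between $-O(h^{\gamma_{s_l}})$ and zero, uniformly in the $S_i$. Both $\gamma_{s_{l-1}}$ and $\gamma_{s_l}$ exceed $b_l$, and so

$$A_l-A_{l-1}=(s_l-s_{l-1})(S_1-h^{b_l})+o(h^{b_l}).$$

If $r=(s_l,r')$ is a minimizer, it follows that $S_1\le2h^{b_l}$ when $l>0$, and $S_1\ge h^{b_{l+1}}/2$ when $l<L$. For small $h$ this gives $|[p_1]_t-s_l|<2e(s_l)\le\varepsilon(r)/2$.

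For $i\ge2$, the induction hypothesis gives $|[p_i]_{s_l}-r_i|<\varepsilon(r)/2$. Since $p_i\ge p_1$,

$$0\le[p_i]_{s_l}-[p_i]_t\le(s_l-[p_1]_t)^+<\varepsilon(r)/2.$$

Adding these bounds completes the induction. □

**Lemma 3.4.** *Every compact $K_0\subset\Delta^\circ$ lies in a polytope $K\subset\Delta^\circ$ that is mapped into itself by every $M_u$. Furthermore, $M^kx-\hat x\to0$ uniformly for $x\in K$.*

**Proof.** Fix a basis of each $V_u$. Write $r^\sigma$ for a permutation of the entries of $r$. Choose $\varepsilon(r)\le1/4$ so that

$$2\varepsilon(r)\sum_j|v_j|<|r^\sigma\cdot v|$$

whenever $v$ is one of the basis vectors and the right side is nonzero. Apply Lemma 3.3 with $k=m$ and $t=0$, and put

$$K=\{x\in\Delta:\ r^\sigma\cdot x\ge c_r(h)\ \text{ for all } r\in R \text{ and all } \sigma\}. \tag{11}$$

Since $c_r(h)\to0$, this set contains $K_0$ for small $h$.

Order the entries of $x$ as $x_{(1)}\ge\dots\ge x_{(m)}$, and let $S_i=x_{(i)}+\dots+x_{(m)}$. By the rearrangement inequality, $\min_\sigma r^\sigma\cdot x-c_r(h)$ equals (10). For $x\in K$ the zero sequence is therefore a minimizer of (10). Hence $0\le p_i<1/4$ for all $i$, and $K\subset\Delta^\circ$.

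Suppose that $x\in K$ and $r^\sigma\cdot x=c_r(h)$. Then $r$ is also a minimizer, and ties in $x$ can be broken so that $r^\sigma$ pairs $r_i$ with $x_{(i)}$. Since $x_{(i)}\le S_i\le mx_{(i)}$, for small $h$ we have

$$\big|\partial_jH(x)/\log h-r^\sigma_j\big|<2\varepsilon(r)\quad\text{for all } j.$$

Consequently $-\nabla H(x)\cdot v$ has the sign of $r^\sigma\cdot v$, for each basis vector with $r^\sigma\cdot v\ne0$.

Now take $x\in K$, and let $x'$ minimize $H$ on $K\cap(x+V_u)$. Put $g=-\sum_v(\nabla H(x')\cdot v)\,v$, summing over the basis of $V_u$. Every constraint of (11) that is active at $x'$ has $r^\sigma\cdot g\ge0$. Thus $g$ is a feasible direction, and

$$0\le\nabla H(x')\cdot g=-\sum_v(\nabla H(x')\cdot v)^2.$$

The gradient is orthogonal to $V_u$, and so $x'=M_u(x)$. This proves invariance.

Finally, $H(M^kx)$ decreases in $k$. Any limit point $z\in K$ of the orbit satisfies $H(Mz)=H(z)$, and so is fixed by every $M_u$. Since $z$ is positive, $\nabla H(z)$ is orthogonal to $V$, and $z=\hat x$. Dini's theorem makes the convergence of $H(M^kx)-H(\hat x)$ to zero uniform, and strong convexity gives the result. □

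### 3.3. Convergence from the observed data

Let $X_k$ be the table after $k$ sweeps, divided by $n$. The maps $M_u$ are locally Lipschitz on $\Delta^\circ$. Applying Lemma 2.3(c) to each step shows that, for fixed $k$ and for $X_0$ in a compact subset of $\Delta^\circ$,

$$\Pr\big(|X_k-M^kX_0|\ge s\big)\le Ce^{-cns^2},\qquad s\ge0. \tag{12}$$

The next lemma is where (9) enters. Write $q=\dim V$.

**Lemma 3.5.** *Assume (9). Let $y_n/n=x_n\to x_*$, where $x_*\in\Delta^\circ$ is its own null fit. Fix $j\ge1$, and let $\varphi_j$ be the centered normal density on $V$ with covariance $I-B^j(B^j)^*$, computed at $x_*$. If $y_n'\in y_n+\Lambda$ and $(y_n'-nM^jx_n)/\sqrt n\to\xi$, then*

$$\liminf n^{q/2}P^j(y_n,y_n')\ge\kappa_V\varphi_j(\xi). \tag{13}$$

*Consequently,*

$$\sum_{y'\in y_n+\Lambda}\Big|P^j(y_n,y')-\kappa_Vn^{-q/2}\varphi_j\big((y'-nM^jx_n)/\sqrt n\big)\Big|\to0.$$

**Proof.** List the $ja$ steps as $u_1,u_2,\dots$. Put $x^0=x_n$ and $x^i=M_{u_i}x^{i-1}$. Let $v_i\in\Lambda_{u_i}$ be the increments of the chain, and set

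$$\eta_i=\{v_i-n(x^i-x^{i-1})\}/\sqrt n\in V_{u_i},\qquad D_i=\eta_1+\dots+\eta_i.$$

For bounded $\eta$, the vector $\xi$ of Lemma 2.3 at step $i$ is $D_i-(I-\Pi_{u_i})D_{i-1}+o(1)$. Thus the probability of $(v_1,\dots,v_{ja})$ is asymptotic to the volume of a cell of $n^{-1/2}\prod_i\Lambda_{u_i}$, times the density of the increments of the recursion

$$D_i=(I-\Pi_{u_i})D_{i-1}+\Pi_{u_i}\zeta_i,\qquad D_0=0.$$

Here the $\zeta_i$ are independent standard normal vectors in $V$. This recursion preserves the standard normal distribution. Its final value therefore has covariance $I-B^j(B^j)^*$, which is nonsingular because $\|B\|_{x_*}<1$.

By (9), summation maps $\prod_i\Lambda_{u_i}$ onto $\Lambda$. The increments leading to $y_n'$ thus form a coset of the kernel of this map. The sum of their probabilities is a Riemann sum for the marginal density of $D_{ja}$, and Fatou's lemma gives (13). Both measures in the last assertion have total mass tending to one, so that assertion follows by Scheffé's argument. □

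**Theorem 3.6.** *Assume (9), and let $K_0\subset\Delta^\circ$ be compact. Start the chain at a table $y$ with total $n$, whose fitted proportions $x$ under the full model lie in $K_0$. Put $\chi_k=\sqrt n\,\|M^kx-\hat x\|_{\hat x}$.*

(a) *There are constants $C$, $c$ and $\theta<1$, depending only on $Z$, $\mu$ and $K_0$, such that for all $k$,*

$$\|P^k(y,\cdot)-\pi\|_{\rm TV}\le C(1+\chi_0)\theta^k+Ce^{-cn}. \tag{14}$$

(b) *As $\min(n,k)\to\infty$, uniformly in $y$,*

$$\|P^k(y,\cdot)-\pi\|_{\rm TV}=2\Phi(\chi_k/2)-1+o(1).$$

**Proof.** We may suppose that $n$ is large. By Lemma 2.3(a), we may replace $y$ by a table with the same sufficient statistics within $C$ of $nx$. After enlarging $K_0$, we may thus take $x=y/n$. Let $K$ be as in Lemma 3.4, and write $\|\cdot\|$ for $\|\cdot\|_{\hat x}$.

By (5) and compactness, there are $\delta>0$ and $\theta_0<1$, independent of $x\in K$, such that $M$ has Lipschitz constant $\theta_0$ on

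$$\mathcal N=\{z\in\hat x+V:\ \|z-\hat x\|\le\delta\}.$$

For small $\delta$ these balls lie in one compact subset of $\Delta^\circ$. Let $\mathcal N_n$ be the set of tables of the fiber in $n\mathcal N$, and put $G(y')=1+\sqrt n\,\|y'/n-\hat x\|$.

Lemma 3.4 gives a fixed $k_0$ with $\|M^{k_0}x-\hat x\|\le\delta/2$ on $K$. By (12) and the Lipschitz property of $M^{k_0}$,

$$\Pr(X_{k_0}\notin\mathcal N)\le Ce^{-cn},\qquad \mathrm E\,G(nX_{k_0})\le CG(y). \tag{15}$$

Define a kernel $Q$ on $\mathcal N_n$ as follows. Perform a sweep, and if the result is outside $\mathcal N_n$, move to a fixed table $y^*$ within $C$ of $n\hat x$. By (12), this correction has probability at most $Ce^{-cn}$, and $QG\le\theta_0G+b$ for a constant $b$.

Fix $\Gamma>2b/(1-\theta_0)$. Applying (13) along subsequences shows that $Q(y',y'')\ge cn^{-q/2}$ whenever $G(y')\le\Gamma$ and $G(y'')\le2$. There are at least $cn^{q/2}$ such tables $y''$. Hence $\{G\le\Gamma\}$ is $\alpha$-small with $\alpha$ independent of $n$ and $\hat x$. Lemma 2.2 gives

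$$\|P^k(y',\cdot)-\nu\|_{\rm TV}\le CG(y')\theta^k+Cke^{-cn},\qquad y'\in\mathcal N_n, \tag{16}$$

where $\nu$ is invariant for $Q$.

By Lemma 2.3(c), $\pi$ gives mass at most $Ce^{-cn}$ to the complement of $\mathcal N_n$, and $G$ has bounded mean under $\pi$. Integrate (16) against $\pi$, with $k=n$. Since $\pi P=\pi$, this yields $\|\pi-\nu\|_{\rm TV}\le Ce^{-cn}$. Now (15) and (16) prove (14) for $k\le n$. The distance to $\pi$ cannot increase with $k$, and so (a) holds for all $k$.

For (b), note that $\chi_k\le C\sqrt n\,\theta_0^k$. If $k>n$, both the distance and $\chi_k$ tend to zero. Suppose then that $k\le n$. With probability tending to one, $X_l\in\mathcal N$ for $k_0\le l\le n$. Put

$$d_l=\mathrm E\big[\sqrt n\,\|X_l-M^lx\|\,;\ X_{k_0},\dots,X_{l-1}\in\mathcal N\big].$$

By (12), $d_{k_0}\le C$ and $d_{l+1}\le\theta_0d_l+C$. Hence $d_l\le C$ for all $l\ge k_0$.

It suffices to consider sequences along which $\hat x\to x_*$ and $\chi_k\to\chi\in[0,\infty]$. Under $\pi$, the scaled deviation from $\hat x$ is bounded in probability, and the same is true of $\sqrt n(X_k-M^kx)$. If $\chi=\infty$, the distance therefore tends to one.

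Otherwise, assume also that $\sqrt n(M^kx-\hat x)\to e$. Fix $j$. Since $X_{k-j}\to x_*$ in probability, Lemma 3.5 applies to the last $j$ sweeps, conditionally on $X_{k-j}$. The center of the resulting normal approximation is $M^jX_{k-j}$. On the event above,

$$\sqrt n\,\|M^jX_{k-j}-M^kx\|\le\theta_0^j\sqrt n\,\|X_{k-j}-M^{k-j}x\|,$$

and the right side has mean at most $C\theta_0^j$ there. The covariance in Lemma 3.5 differs from the identity by $O(\theta_0^{2j})$.

Letting $j\to\infty$ after $n$ shows that the law of $\sqrt n(X_k-\hat x)$ is within $o(1)$, in total variation, of the discretized $N(e,I)$ distribution. By Lemma 2.3(c), the corresponding law under $\pi$ is within $o(1)$ of the discretized $N(0,I)$ distribution. The distance between these tends to $2\Phi(\chi/2)-1$. □

Under a fixed parameter value with increasing replication, the fitted proportions converge to a positive limit, and so the theorem applies. The distance then typically falls abruptly from one to zero.

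**Corollary 3.7.** *Assume (9). Suppose that the starting values satisfy $T/n\to\bar\tau=Z^{\mathsf T}\bar x$, with $\bar x\in\Delta^\circ$, and that $\rho>0$ at the null fit of $\bar x$. Put $s_0=1/\{2\log(1/\rho)\}$ and $k=\lfloor s\log n\rfloor$.*

(a) *If $s>s_0$, the distance from $\pi$ after $k$ sweeps tends to zero.*

(b) *If $0<s<s_0$, it tends to one, for each value of $(\bar\tau_{a+1},\dots,\bar\tau_d)$ and Lebesgue almost every value of $(\bar\tau_1,\dots,\bar\tau_a)$.*

**Proof.** Take $\bar x$ to be the limit of the fitted proportions, and let $x_*$ be its null fit. Choose $r_1<\rho<r_2<1$ arbitrarily close to $\rho$, so that $r_2^2<r_1$ and $B$ has no eigenvalue of modulus in $[r_1,\rho)$ at $x_*$. Put $e_k=M^kx-\hat x$.

In a suitable norm, $B$ has norm less than $r_2$ at $x_*$. With Lemma 3.4, this gives $|e_k|\le Cr_2^k$ uniformly for $x$ near $\bar x$. Part (a) follows from Theorem 3.6(b).

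Let $\Theta$ be the spectral projection of $B$ for the eigenvalues of modulus greater than $r_1$. It is continuous in $\hat x$ near $x_*$, and $B^{-k}\Theta=O(r_1^{-k})$, the inverse being taken on the range of $\Theta$. Since $e_{k+1}=Be_k+O(|e_k|^2)$, successive values of $B^{-k}\Theta e_k$ differ by $O((r_2^2/r_1)^k)$. They converge uniformly to a continuous function $\Psi(x)$. If $\Psi(\bar x)\ne0$, then $|e_k|\ge cr_1^k$ for large $k$ and for $x$ near $\bar x$. Theorem 3.6(b) then gives (b).

On $\Delta^\circ\cap(x_*+V)$, the function $\Psi$ does not depend on the choice of $r_1$ and $r_2$. The same estimates hold in a small complex neighborhood of $x_*$, so $\Psi$ is analytic near $x_*$, with derivative $\Theta\ne0$ there. The identity $\Psi=B^{-k}\Psi\circ M^k$ extends analyticity to the whole of this convex set. It also shows that $\Psi(x)$ depends only on $Z^{\mathsf T}x$. Hence the zeros of $\Psi$ correspond to a null set of values of $(\bar\tau_1,\dots,\bar\tau_a)$. □

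### 3.4. Convergence from arbitrary starting values

Traps do matter when every starting value is allowed.

**Theorem 3.8.** *Let $s=U^{\mathsf T}x$ for some $x\in\Delta^\circ$. The following are equivalent.*

(a) *Condition (9) holds, and no trap is feasible at $s$.*

(b) *The chain is irreducible on every fiber with $n$ sufficiently large and $U^{\mathsf T}y/n$ sufficiently near $s$.*

(c) *There is a constant $C$ such that, on every fiber with $n$ sufficiently large and $U^{\mathsf T}y/n$ sufficiently near $s$, the chain is within $1/4$ of $\pi$ after $C\log n$ sweeps from every starting table.*

**Proof.** First, $M_u$ is continuous on the closed simplex. Indeed, let $z_i\to z$ and $0<\lambda<1$. For large $i$, the point $z_i+\lambda(M_uz-z)$ lies in $\Delta$. Every limit point $z'$ of $M_uz_i$ therefore lies in $z+V_u$ and satisfies $H(z')\le H(z+\lambda(M_uz-z))$. Letting $\lambda\to1$ gives $z'=M_uz$.

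Assume (a), and let $z\in\Delta$ have margins $s$. Refitting never enlarges the set of empty cells. If a whole cycle leaves a nonempty set $D$ of empty cells unchanged, then $D$ is a feasible trap. For otherwise some $v\in V_u$ is nonnegative and nonzero on $D$, and $M_u$ fills a cell of $D$. Hence $M^mz\in\Delta^\circ$.

The points $M^mz$ so obtained form a compact subset of $\Delta^\circ$. Consider any sequence of starting tables whose normalized margins tend to $s$. By Lemma 2.3(b) and continuity, $X_m$ lies in a fixed compact neighborhood of this set with probability tending to one. Theorem 3.6(a) now gives (c).

Statement (c) implies (b), because two classes cannot each have probability at least $3/4$.

If (9) fails, a table with large entries and its translate by a suitable element of $\Lambda$ do not communicate, and so (b) fails. Finally, suppose that a trap $D$ is feasible at $s$, as witnessed by $x'$. Choose tables $y_n$ vanishing on $D$ with $y_n/n\to x'$. The point $y_n+n(x-x')$ has the same margins as $y_n$, and all its entries are of order $n$. By Lemma 2.3(a), the fiber contains a positive table. This cannot be reached from $y_n$, and again (b) fails. □

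The next result needs neither (9) nor any restriction on the data. Its proof shows that two communicating tables are joined by a path staying close to the segment between them.

**Theorem 3.9.** *There is a constant $C$, depending only on $Z$ and $\mu$, with the following property. If $y$ is any table with total $n\ge2$, and $\pi'$ is $\pi$ conditioned on the communicating class of $y$, then*

$$\|P^k(y,\cdot)-\pi'\|_{\rm TV}\le\exp(Cn-kn^{-C}).$$

**Proof.** Write $y\sim y'$ if the two tables communicate. This equivalence relation on $\mathbb N^m$ is preserved by adding the same table to both sides. Eilenberg and Schützenberger (1969) prove that every such relation is a finite union of sets of the form

$$\Big\{(p,p')+\sum_il_i(g_i,g_i'):\ l_i\in\mathbb N\Big\},$$

where each sum has finitely many terms and all the vectors lie in $\mathbb N^m$. For each of these sets, $p\sim p'$ and $p+g_i\sim p'+g_i'\sim p+g_i'$. Fix paths realizing the finitely many relations $p\sim p'$ and $p+g_i\sim p+g_i'$.

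Suppose that $(y,y')$ has the displayed form. As $\lambda$ increases from zero to one, pass through the tables

$$p+\sum_i\big\{(l_i-\lfloor\lambda l_i\rfloor)g_i+\lfloor\lambda l_i\rfloor g_i'\big\},$$

exchanging one $g_i$ for $g_i'$ at a time. Finally exchange $p$ for $p'$. Each exchange is performed by a nonnegative translate of a fixed path. The resulting path from $y$ to $y'$ stays within distance $C$ of the segment joining them. After loops are erased, it has at most $(n+1)^m$ steps. By (6) and the convexity of $H$, every table $z$ on it satisfies

$$\pi'(z)\ge n^{-C}\min\{\pi'(y),\pi'(y')\}. \tag{17}$$

The $P_u$ are orthogonal projections in $L^2(\pi')$. For a function $f$, put $f_{a+1}=f$ and $f_u=P_uf_{u+1}$. Then

$$\mathcal E:=\|f\|_2^2-\|Pf\|_2^2=\sum_u\|f_u-f_{u+1}\|_2^2.$$

Since $f_u$ lies in the range of $P_u$, it follows that $\|f-P_uf\|_2^2\le\|f-f_u\|_2^2\le a\mathcal E$. If $z-z'\in\Lambda_u$, then $P_uf(z)=P_uf(z')$, and so

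$$\{f(z)-f(z')\}^2\le4a\mathcal E/\min\{\pi'(z),\pi'(z')\}.$$

Summing differences along the path and using (17) gives

$$\pi'(y)\pi'(y')\{f(y)-f(y')\}^2\le n^C\mathcal E.$$

There are at most $(n+1)^{2m}$ pairs, so $\mathrm{Var}_{\pi'}f\le n^C\mathcal E$. Thus $P$ has squared norm at most $1-n^{-C}$ on functions of mean zero. By (6), $\pi'(y)\ge e^{-Cn}$. The Cauchy–Schwarz inequality bounds the distance by $\pi'(y)^{-1/2}$ times the $k$th power of this norm, which proves the result. □

The degree cannot be bounded independently of the design, even for irreducible chains. Fan, Kim and Yuan (2024) describe a related slowing near the boundary for reaction networks.

**Example 3.10.** Fix an integer $b\ge1$. Let $m=d=5$, $a=2$ and $\mu_j=1$, and consider the tables

$$y=\big(t_1,\ \ N-t_1,\ \ t_2-t_1,\ \ (b+1)(2t_1+1-t_2),\ \ (2b+1)(N-t_1)+bt_2\big).$$

Their total is $n=(2b+2)N+b+1$. Take $T_1=y_1$ and $T_2=y_1+y_3$, and let the columns of $U$ span the orthogonal complement of the two directions in which $y$ varies. The fiber consists of the integer points with

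$$0\le t_1\le N,\qquad t_1\le t_2\le2t_1+1.$$

The moves $(t_1,t_2)\to(t_1,t_1)\to(t_1-1,t_1)$ show that the chain is irreducible. At $(0,0)$, the first step cannot move. The second step can move only to $(0,1)$, with odds

$$\frac{(b+1)!\,\{(2b+1)N\}!}{\{(2b+1)N+b\}!}\le(b+1)!\,N^{-b}.$$

The limiting normalized margins are those of a positive table, as is seen by taking $t=(N/2,3N/4)$. Hence $\pi$ gives vanishing probability to $(0,0)$. Convergence from this state takes at least $cn^b$ sweeps.

### 3.5. Accuracy of the approximating chain

Assume (9), and scale the first $a$ columns of $Z$ so that $\mathcal L=\mathbb Z^a$. Formulas (7) and (8) may be undefined or nonmonotone near the boundary, and an implementation needs some rule there. Our result does not depend on that rule.

Call a chain *approximating* if for each compact $K\subset\Delta^\circ$ there is a $\delta>0$ with the following property for large $n$. Whenever the current fitted proportions lie in $K$, step $u$ assigns the masses given by (7), or by (8), to all $t_u$ in the window $|t_u/n-\tau_0|\le\delta$. Its behavior is otherwise arbitrary.

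**Lemma 3.11.** *Let the current fitted proportions lie in a compact subset of $\Delta^\circ$, and let $\delta$ be small. The exact and approximating steps each give probability $1-O(e^{-cn})$ to the window. On the window, the ratio of their mass functions is uniformly $1+O(1/n)$.*

**Proof.** The first assertion follows from Lemma 2.3(c) and from the values of $F$ at the ends of the window.

Since $\psi''=\det J_{-u}/\det J$, the ratio $\check z/\hat w$ is smooth and positive on the window, and equals one at $\tau_0$. Also $\hat w\,d\hat w/d\tau=\hat\beta_u$. Differentiating either (7) or (8) therefore gives

$$F'(\tau)=\sqrt n\,\phi(\sqrt n\,\hat w)\,(\hat\beta_u/\check z)\,\{1+O(1/n)\}.$$

For $|s|\le1/2$, one has $n\psi(\tau+s/n)=n\psi(\tau)+\hat\beta_us+O(1/n)$. Moreover,

$$\int_{-1/2}^{1/2}e^{-\hat\beta_us}\,ds=2\sinh(\hat\beta_u/2)/\hat\beta_u.$$

The approximating mass at $t_u=n\tau$ is thus $n^{-1/2}\phi(\sqrt n\,\hat w)\varrho^{-1}\{1+O(1/n)\}$. Up to a factor independent of $\tau$, this is

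$$e^{-n\psi(\tau)}\{\det J(\tau)\}^{-1/2}\{1+O(1/n)\}. \tag{18}$$

The exact conditional mass also has the form (18). This is the saddlepoint approximation to the mass function of a sum of $n$ independent, identically distributed lattice vectors, whose relative error is $O(1/n)$ uniformly for saddlepoints in a compact subset of the natural parameter space [Barndorff-Nielsen and Cox (1979), Jensen (1995)]. It applies to $T$ when the Poisson means are $n\mu_j$. The first assertion shows that the two constants of proportionality agree to relative order $1/n$. □

**Theorem 3.12.** *Under the assumptions of Theorem 3.6, let $T^{(k)}$ be the state of an approximating chain after $k$ sweeps, and let $\pi_T$ be the exact null conditional distribution of $T$. There are constants $C$, $c$ and $\theta<1$ such that, for large $n$ and all $k\le e^{cn}$,*

$$\|\mathrm{law}(T^{(k)})-\pi_T\|_{\rm TV}\le C/n+C(1+\chi_0)\theta^k.$$

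*In particular, the error is $O(1/n)$ once $k$ exceeds a constant multiple of $\log n$, and remains so up to time $e^{cn}$.*

**Proof.** After each approximating step that falls in its window, draw a table from the exact conditional distribution given $T$. Over a fixed number of sweeps, Lemma 3.11 changes the probability of each such path by a factor $1+O(1/n)$. The remaining paths have total probability $O(e^{-cn})$. Hence (15) also holds for the approximating chain.

Define $\tilde Q$ on $\mathcal N_n$ as $Q$ was defined, but use approximating steps, and move to $y^*$ also if a step misses its window. Since $G\le C\sqrt n$ on $\mathcal N_n$,

$$\sum_{y''}|\tilde Q(y',y'')-Q(y',y'')|\,G(y'')\le Cn^{-1}QG(y')+C\sqrt n\,e^{-cn}\le CG(y')/n. \tag{19}$$

For large $n$ it follows that $\tilde QG\le\theta_1G+b$ with a fixed $\theta_1<1$. Thus $\tilde Q^iG\le\theta_1^iG+C$.

Now write

$$\tilde Q^k-Q^k=\sum_{i<k}\tilde Q^i(\tilde Q-Q)Q^{k-1-i}.$$

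Each row of $\tilde Q-Q$ sums to zero. Lemma 2.2 and (19) therefore give

$$\|\tilde Q^k(y',\cdot)-Q^k(y',\cdot)\|_{\rm TV}\le\frac Cn\sum_{i<k}\theta^{k-1-i}\{1+\theta_1^iG(y')\}\le\frac Cn+CG(y')\theta_2^k$$

for some $\theta_2<1$. The proof of Theorem 3.6 showed that $Q^k(y',\cdot)$ is within $CG(y')\theta^k+Ce^{-cn}$ of $\pi$. The approximating chain agrees with the $\tilde Q$ chain for $k$ sweeps, except with probability $Cke^{-cn}$. Combining these bounds with (15), and reducing $c$, proves the theorem. □
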